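# On the global convergence of the undamped Newton method based on the generalized Fischer-Burmeister function

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Newton's method with unit steps for the linear complementarity problem with $F(x)=Mx+q$. It is applied either to the generalized Fischer-Burmeister function $\phi_p$, $p>1$, from an arbitrary point, or to one of four penalized variants from a point with $x_iF_i(x)\le0$ for all $i$, such as $x=0$. Let $M=D^{1/2}(I+E)D^{1/2}$, where $D$ is diagonal with entries in $[1/\Lambda,\Lambda]$. We ask which bound on $\|E\|$ guarantees convergence in every dimension, for every $q$ and from every such point. For fixed $p$ and $\Lambda\to\infty$, the threshold is $(\pi^2/4+o(1))/\ln\ln\ln\Lambda$. Above it there are attracting cycles, even for symmetric $M$. In contrast, for $p\ge2$ the method converges at every scale if $M$ is symmetric positive definite with condition number at most $13/7$.

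**Key words.** NCP-function, linear complementarity, semismooth Newton method, global convergence, cycle.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x\in\mathbb R^n$ with

$$x\ge0,\quad F(x):=Mx+q\ge0,\quad\langle x,F(x)\rangle=0.\tag{1}$$

A standard approach applies the semismooth Newton method [14] to the equations $\phi(x_i,F_i(x))=0$, where $\phi$ is an NCP-function [8, 10]. Common choices are $\min\{a,b\}$, the Fischer-Burmeister function [9], and its generalization [7]

$$\phi_p(a,b)=\|(a,b)\|_p-(a+b),\qquad p>1.\tag{2}$$

Extending [5, 15], Chen [6] studied four penalized variants with a parameter $\alpha>0$:

$$\begin{aligned}\phi_1&=\phi_p-\alpha a_+b_+,&\phi_2&=\phi_p-\alpha(ab)_+,\\ \phi_3&=\sqrt{\phi_p^2+\alpha(a_+b_+)^2},&\phi_4&=\sqrt{\phi_p^2+\alpha[(ab)_+]^2}.\end{aligned}\tag{3}$$

He noted that they all agree with $\phi_p$ on $N_-:=\{(a,b)\mid ab\le0\}$.

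Our starting point is that, for an LCP, full Newton steps never leave $N_-$. The five functions therefore share one undamped Newton method, and we ask when it converges globally. We call a starting point $x^0$ *admissible* if $\phi=\phi_p$, or if $\phi$ is one of (3) and $(x_i^0,F_i(x^0))\in N_-$ for all $i$.

For the min function this question has been studied in detail. The method can cycle for $P$-matrices [4] and for symmetric positive definite matrices [1]. It converges when the variables are weakly coupled. To make this precise, write

$$M=D^{1/2}(I+E)D^{1/2},\qquad D=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\quad 1/\Lambda\le\lambda_i\le\Lambda.\tag{4}$$

The contraction argument of Mangasarian [13], as sharpened in [2, 3], gives global convergence for $\|E\|<1/2$. The matrix $D$ plays no role, because after its first step the min iteration is invariant under diagonal scaling. We know of no counterpart of this result for (2) or (3), whose global theory uses a merit function and a line search [5, 8].

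Let $\varepsilon_\phi(\Lambda)$ be the supremum of all $\varepsilon\in[0,1)$ with the following property: for every $n$, every matrix (4) with $\|E\|\le\varepsilon$, every $q$ and every admissible $x^0$, the undamped Newton method, as specified in Sec. 2, converges to the solution of (1). Our main result is that, for each fixed $p>1$ and each $\phi\in\{\phi_p,\phi_1,\phi_2,\phi_3,\phi_4\}$,

$$\lim_{\Lambda\to\infty}\ \varepsilon_\phi(\Lambda)\,\ln\ln\ln\Lambda=\frac{\pi^2}{4}.\tag{5}$$

The limit is the same if only symmetric matrices are allowed. Thus no bound on $\|E\|$ works at all scales, although the loss is extremely slow.

The three logarithms arise as follows. The method behaves like an active set method in which a variable may react to a sign change with a delay of $L\approx\log_p\ln\Lambda$ steps. We show that this delay amplifies oscillations by a factor of at most $(4/\pi^2+o(1))\ln L$, measured in a discrete $H^{1/2}$ seminorm in the iteration counter, and that this factor is attained.

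Two general ideas are borrowed. Bounding a feedback loop in a well-chosen quadratic form in time comes from control theory [16], and was applied to optimization methods in [12]. Cycles with a rotational symmetry were used as counterexamples in [4, 11].

Sec. 2 puts the iteration in a normal form. Sec. 3 proves the convergence results, including two with explicit constants. Sec. 4 constructs the cycles and completes the proof of (5).

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $t_+=\max\{t,0\}$. The letter $C$ denotes absolute constants, and $C_p$ constants depending only on $p$. A family of sets has *bounded overlap* if no point lies in more than $C$ of them.

## 2 Preliminaries

Let $v(a,b)=(v_a,v_b):=\nabla\phi_p(a,b)$ for $(a,b)\ne(0,0)$, and let $v(0,0):=(-1,-1)$. If $ab<0$, this is the gradient of all five functions. If $ab=0$, it belongs to their generalized gradients, being a limit of such gradients or, at the origin, an average of two limits. By *the Newton method* we mean the iteration $x\mapsto x^+$ defined by

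$$\phi(x_i,F_i(x))+v_a\,(x_i^+-x_i)+v_b\,(F_i(x^+)-F_i(x))=0,\qquad i=1,\dots,n,\tag{6}$$

where $v$ is evaluated at $(x_i,F_i(x))$.

The iteration is governed by two scalar maps of $[0,\infty]$:

$$g(d):=\frac{(1+d^p)^{1-1/p}-1}{(1+d^p)^{1-1/p}+d^{p-1}},\qquad g(\infty):=\frac12,\qquad h(d):=\frac1{g(1/d)}.\tag{7}$$

Let $\beta:=2^{1-p}$, and let $\rho_m:=h^m(0)$ be the $m$-th iterate of $0$. For $\lambda\ge1$ put

$$L(\lambda):=\min\{m\mid\rho_m>\lambda\},\qquad\ell(\lambda):=1+\ln L(\lambda).\tag{8}$$

**Lemma 2.1** *The following hold.*

**(a)** *The maps $g$ and $h$ are continuous and increasing on $[0,\infty]$, and analytic on $(0,\infty)$. Moreover, $g(d)\le\min\{\frac12,(1-\frac1p)d^p\}$, and hence $g(d)\le d\le h(d)$.*

**(b)** *We have $\rho_1=2$, $\rho_m\le\beta\rho_{m+1}$, and $\ell(\Lambda)=\ln\ln\ln\Lambda+O(1)$ as $\Lambda\to\infty$ with $p$ fixed.*

**(c)** *If $\lambda\ge1$, $L=L(\lambda)$, $j\ge1$ and $\rho_{j-1}\le d\le\rho_j$, then $\left|\frac{\lambda}{\lambda+d}-1_{\{j\le L\}}\right|\le\beta^{|j-L|-1}$.*

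**Proof.** (a) We have $g=A/B$, where $(A,B)=-\nabla\phi_p(1,-d)$. Differentiation gives $B'>0$ and $A'=dB'$. Euler's identity gives $dB-A=\phi_p(1,-d)>0$. Thus $g'=B'(dB-A)/B^2>0$. The bounds follow from $g(\infty)=\frac12$ and Bernoulli's inequality.

(b) By (a), and since $g(d)/d^p\to1-1/p$ as $d\to0$, we have $\rho_m^p\le\rho_{m+1}\le C_p\rho_m^p$ for $m\ge1$. As $\rho_1=2$, this gives $\rho_m\le\beta\rho_{m+1}$. It also shows that $p^{-m}\ln\rho_m$ stays between two positive constants, so $L(\Lambda)=\log_p\ln\Lambda+O(1)$.

(c) For $j<L$ the left side is at most $d/\lambda\le\rho_j/\rho_{L-1}$. For $j>L$ it is at most $\lambda/d\le\rho_L/\rho_{j-1}$. For $j=L$ it is at most $1$. Now use (b). $\square$

**Proposition 2.1** *Let $M$ be as in (4) with $\|E\|<1$, and let $x^0$ be admissible. Then the Newton iterates are well defined, and $(x_i^k,F_i(x^k))\in N_-$ for all $i$ and all $k\ge1$. Put $\bar q=D^{-1/2}q$ and $u^k=-D^{1/2}x^k$. There are vectors $w^k$ and weights $d_i^k\in[0,\infty]$ such that, for $k\ge1$,*

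$$w^k=\bar q-Eu^k,\qquad u_i^k=\theta_i^kw_i^k,\qquad\theta_i^k=\frac{\lambda_i}{\lambda_i+d_i^k},\tag{9}$$

$$d_i^{k+1}=\begin{cases}h(d_i^k)&\text{if }w_i^k>0,\\1&\text{if }w_i^k=0,\\g(d_i^k)&\text{if }w_i^k<0.\end{cases}\tag{10}$$

*The sequences $w^k$ and $u^k$ are bounded. Conversely, every solution of (9)-(10) gives a Newton sequence $x^k=-D^{-1/2}u^k$.*

**Proof.** At an admissible point, positive homogeneity gives $\phi(a,b)=v_aa+v_bb$ in each coordinate. The numbers $v_a,v_b$ are nonpositive and not both zero. So (6) reads

$$d_ix_i^++F_i(x^+)=0,\qquad d_i:=v_a/v_b\in[0,\infty],$$

where $d_i=\infty$ means $x_i^+=0$.

Put $u=-D^{1/2}x^+$ and $w=\bar q-Eu$. Then $F(x^+)=D^{1/2}(w-u)$, and the last equation becomes $u_i=\theta_iw_i$. With $\Theta=\operatorname{diag}(\theta_i)$, the system $(I+E\Theta)w=\bar q$ has a unique solution, and $\|u\|\le\|w\|\le\|\bar q\|/(1-\|E\|)$. Moreover,

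$$(x_i^+,F_i(x^+))=w_i\big(-\theta_i\lambda_i^{-1/2},\ (1-\theta_i)\lambda_i^{1/2}\big)\in N_-.$$

If $w_i<0$, this point lies on the ray through $(1,-d_i)$, where $v_a/v_b=g(d_i)$. For $d_i=\infty$ we mean the ray through $(0,-1)$. If $w_i>0$, the point lies on the opposite ray, where $v_a/v_b=h(d_i)$ by the symmetry of $\phi_p$. If $w_i=0$, it is the origin. Induction proves both directions. $\square$

We often look at one coordinate at a time. A *$\lambda$-orbit* is a sequence $(w_k,d_k)_{k\ge1}$ with $w_k$ real and bounded that obeys (10). For such a sequence we put $\theta_k=\lambda/(\lambda+d_k)$ and $u_k=\theta_kw_k$. Its *mirror* $(-w_k,1/d_k)$ is a $1/\lambda$-orbit, in which $\theta_k$ becomes $1-\theta_k$ and $u_k$ becomes $u_k-w_k$.

A *run* is a maximal interval of indices on which $w_k$ has a constant nonzero sign. It is *initial* if it contains the index $1$. Suppose $k$ is the $j$-th index of its run. Then (10) and the monotonicity of $g$ and $h$ give

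$$d_k\ge\rho_{j-1}\ \text{ if }w_k>0,\qquad d_k\le1/\rho_{j-1}\ \text{ if }w_k<0.\tag{11}$$

If the run is not initial, then $w_{k-j}w_k\le0$, and a positive run starts with a weight of at most $1$. In this case we also have

$$|w_k|\le|w_k-w_{k-j}|,\qquad d_k\le\rho_j\ \text{ if }w_k>0.\tag{12}$$

**Lemma 2.2** *In the setting of Prop. 2.1, if $w^{k+1}-w^k\to0$, then $x^k$ converges to the unique solution of (1).*

**Proof.** Fix a coordinate and an integer $J\ge1$, and let $k>J$ be the $j$-th index of its run. If $j>J$, then $|u_k-\min\{w_k,0\}|\le\Lambda|w_k|/\rho_J$ by (11). If $j\le J$, this quantity is at most $|w_k-w_{k-j}|$ by (12), which tends to zero. It vanishes if $w_k=0$. Since $J$ is arbitrary, $u^k-\min\{w^k,0\}\to0$.

Hence $w^k=\bar q-E\min\{w^k,0\}+o(1)$. It follows that $w^k$ tends to the fixed point $w^*$ of the contraction $w\mapsto\bar q-E\min\{w,0\}$. Then $x^k\to D^{-1/2}(-w^*)_+$ and $F(x^k)\to D^{1/2}w^*_+$, so the limit solves (1). The solution is unique because $M$ is positive definite. $\square$

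## 3 Global convergence

We begin with two cases in which the bound on $\|E\|$ is an explicit constant.

**Proposition 3.1** *Let $p\ge2$ and let $M$ be as in (4). The Newton method converges to the solution of (1), for every $q$ and every admissible $x^0$, in each of the following cases.*

**(a)** *$D=I$ and $\|E\|\le4/9$.*

**(b)** *$E$ is symmetric, $\|E\|\le3/10$, and either all $\lambda_i\ge1$ or all $\lambda_i\le1$.*

*Case (b) includes all symmetric positive definite $M$ with condition number at most $13/7$.*

**Proof.** Fix $N$ and write $\Delta$ for the forward difference in $k$. All sums run over $1\le k\le N$ and all $i$, and $O(1)$ is uniform in $N$. Put

$$X=\sum(\Delta w_i^k)^2,\qquad P=\sum|\Delta\theta_i^k|\,(w_i^k)^2.$$

Let $P_\pm$ be the part of $P$ with $\pm w_i^k>0$, and let $X_\pm$ be the part of $X$ with $\pm w_i^{k+1}>0$. From $\Delta w^k=-E(\Theta^{k+1}\Delta w^k+\Delta\Theta^k\,w^k)$ and $|\Delta\theta_i^k|\le1$ we get

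$$X\le\kappa^2P,\qquad\kappa:=\frac{\|E\|}{1-\|E\|}.$$

Consider a negative run, truncated at $N$, in a coordinate with $\lambda_i\ge1$. Along it $\theta$ is nondecreasing, so an initial run contributes $O(1)$ to $P_-$. For any other run, label its terms by their positions $j$, and let $X'$ be its contribution to $X_-$. By (12) and the Cauchy-Schwarz inequality, $w_{(j)}^2\le jX'$. For $p\ge2$, Lemma 2.1(a) gives $g(d)\le d/4$ on $[0,\frac12]$. Hence

$$\sum_jj\,(\theta_{(j+1)}-\theta_{(j)})\le\sum_j(1-\theta_{(j)})\le1+\frac13+\frac18+\frac1{32}+\dots=\frac32.$$

So $P_-\le\frac32X_-+O(1)$ if all $\lambda_i\ge1$. Passing to mirrors, $P_+\le\frac32X_++O(1)$ if all $\lambda_i\le1$.

(a) Both estimates apply and $\kappa\le\frac45$. Thus $P\le\frac32X+O(1)\le\frac{24}{25}P+O(1)$.

(b) By (9) and the symmetry of $E$,

$$\bar q^T\Delta u^k=(w^k)^Tu^{k+1}-(w^{k+1})^Tu^k=\sum_i\Delta\theta_i^k\,w_i^kw_i^{k+1}.$$

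The left side telescopes, and $\sum\Delta\theta_i^k(w_i^k)^2=P_--P_+$. Therefore $|P_--P_+|\le\sqrt{PX}+O(1)$. Since $\kappa\le\frac37$,

$$P=2\min\{P_+,P_-\}+|P_--P_+|\le3X+\sqrt{PX}+O(1)\le\tfrac{48}{49}P+O(1).$$

In both cases $P$ and $X$ are bounded in $N$, and Lemma 2.2 applies. For the last assertion, take $D=\lambda I$, where $\lambda$ is the mean of the extreme eigenvalues of $M$. $\square$

For general $D$ and $E$ we need a finer measure of oscillation than $X$. Let $\mathbb H=\{z=t+\mathrm iy\mid y\ge0\}$. For a Lipschitz function $U$ on $\mathbb H$, write

$$\mathcal E(G)=\int_G|\nabla U|^2,\qquad\mathcal E=\mathcal E(\mathbb H).$$

Only functions with $\mathcal E<\infty$ are considered. For $k\in\mathbb Z$, let $I_k=[k-\frac14,k+\frac14]$. We say that $U$ *extends* $f\in\mathbb R^N$ if $U=f_k$ on $I_k$ for $1\le k\le N$. Define

$$[f]_N^2:=\inf\{\mathcal E\mid U\text{ extends }f\}.$$

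This is a nonnegative quadratic form in $f$, being the infimum of such a form over the fibres of a linear map. It vanishes on constant vectors.

For real $t$, let $B(t,r)\subset\mathbb H$ be the half-disc with centre $t$ and radius $r$. Let $m(t,r)$ be the mean of $U$ over its bounding semicircle.

**Lemma 3.1** *The following hold.*

**(a)** *$\pi\int_0^R|\partial_rm(t,r)|^2\,r\,dr\le\mathcal E(B(t,R))$.*

**(b)** *If $r,r',|t-t'|\le R$, then*

$$|m(t,r)-m(t',r')|^2\le C\Big(1+\ln\frac R{\min\{r,r'\}}\Big)\mathcal E(B(t,2R)).$$

**(c)** *$r^{-2}\int_{B(t,r)}U^2\le C\big(m(t,r)^2+\mathcal E(B(t,r))\big)$. If $U$ equals a constant $c$ on $I_k$, then $|m(k,\frac14)-c|^2\le C\mathcal E(B(k,\frac14))$.*

**(d)** *If $U$ extends $f$ and $1\le j<k\le N$, then $|f_k-f_{k-j}|^2\le C(1+\ln j)\,\mathcal E(B(k,2j))$.*

**(e)** *$[f_+]_N\le[f]_N\le C\|f\|$, and $\sum_{k<N}(f_{k+1}-f_k)^2\le C[f]_N^2$.*

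**Proof.** Part (a) is the Cauchy-Schwarz inequality in polar coordinates. For (b), use (a) to replace both radii by $R$. Then compare both means with the average of $U$ over $B(t,2R)$, using the Poincaré and trace inequalities. The same inequalities give (c). The constants are absolute by scaling. Part (d) follows from (b) and (c).

For (e), the first bound holds because $U_+$ extends $f_+$. The second is obtained from an extension made of disjoint bumps. The third follows from (d) with $j=1$. $\square$

The next lemma measures the cost of a delay of $L$ steps. It is the source of the constant in (5).

**Lemma 3.2** *Let $Z\subset\mathbb Z$ be finite, let $L\ge1$ be an integer, and put $\ell=1+\ln L$ and $A=Z+\{0,1,\dots,L\}$. There is a compactly supported Lipschitz function $\chi:\mathbb H\to[0,1]$, equal to $1_A(k)$ on each $I_k$, such that*

$$\Big(\int_{\mathbb H}U^2|\nabla\chi|^2\Big)^{1/2}\le\Big(\frac4{\pi^2}\,\ell+C\ell^{3/4}\Big)\mathcal E^{1/2}$$

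*whenever $U$ vanishes on $I_k$ for all $k\in Z$.*

**Proof.** We may assume $Z\ne\emptyset$. The components of $\bigcup_{k\in A}[k-\frac12,k+\frac12]$ are intervals longer than $L$. Call their left endpoints *entries* and their right endpoints *exits*. If $\tau$ is an entry, then $\tau+\frac12\in Z$.

Call the complementary intervals *gaps*. A gap $G$ is *short* if $|G|<L$, and *long* otherwise. Put $b_G=\min\{|G|,L\}$, and put $r_\tau=b_G/4$ for each finite endpoint $\tau$ of $G$. The half-discs $B(\tau,r_\tau)$ are disjoint. An interval of length $L$ contains at most two endpoints, so the half-discs $B(\tau,8L)$ have bounded overlap.

By Lemma 3.1(b) and (c), if $\operatorname{dist}(t,Z)\le2L$ and $\frac14\le r\le4L$, then

$$m(t,r)^2+r^{-2}\int_{B(t,r)}U^2\le C\ell\,\mathcal E(B(t,8L)).\tag{13}$$

(i) *Construction of $\chi$.* Fix a function $\omega:\mathbb H\setminus\{0\}\to[0,1]$ that is Lipschitz on $\{|z|\ge\frac14\}$ and satisfies

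- $\omega(z)=\arg(z)/\pi$ when $|z|\le\frac14$ or $z$ is real;
- $\omega(z)=1$ when $\operatorname{Re}z\le-\frac12$, and $\omega(z)=0$ when $\operatorname{Re}z\ge\frac12$.

For a gap $G=(\tau,\tau')$, put

$$\omega_G(z)=\Big(1-\omega\Big(\frac{z-\tau}{b_G}\Big)\Big)\,\omega\Big(\frac{z-\tau'}{b_G}\Big),$$

omitting the factor of an infinite endpoint. These functions have disjoint supports. Let $\eta$ equal $1$ on $[0,\frac12]$, vanish on $[1,\infty)$, and be affine in between. Define

$$\chi=\eta(y/L)\Big(1-\sum_{G\text{ long}}\omega_G-\sum_{G\text{ short}}\eta(y/b_G)\,\omega_G\Big),$$

and then multiply $\chi$ by $4|z-\tau|$ inside each $B(\tau,\frac14)$. The result is Lipschitz, takes the required value on each $I_k$, and vanishes at distance more than $3L$ from $Z$.

On each half-annulus $B(\tau,r_\tau)\setminus B(\tau,\frac14)$ we have $|\nabla\chi|=1/(\pi|z-\tau|)$. Let $Z'$ be a maximal $L$-separated subset of $Z$. Outside the half-annuli,

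$$|\nabla\chi|^2\le C\sum_\tau\big(1_{B(\tau,1/4)}+r_\tau^{-2}1_{B(\tau,8r_\tau)}\big)+CL^{-2}\sum_{t\in Z'}1_{B(t,4L)}.$$

By (13) and bounded overlap, this region contributes at most $C\ell\mathcal E$ to the integral.

(ii) *Reduction to one variable.* Put $f_\tau(s)=m(\tau,e^s/4)$ for $0\le s\le\ell_\tau$, where $\ell_\tau:=\ln(4r_\tau)\le\ell$. Let $\|\cdot\|_2$ denote the $L^2$ norm on this interval. On each semicircle, Wirtinger's inequality gives

$$\int_0^\pi U^2\,d\vartheta\le\pi m^2+\int_0^\pi(\partial_\vartheta U)^2\,d\vartheta.$$

Together with (i) and Lemma 3.1(a), this yields

$$\int_{\mathbb H}U^2|\nabla\chi|^2\le\frac1\pi\sum_\tau\|f_\tau\|_2^2+C\ell\mathcal E,\qquad\sum_\tau\|f_\tau'\|_2^2\le\frac{\mathcal E}\pi.\tag{14}$$

(iii) *Grouping the endpoints.* We partition the endpoints into groups $\Gamma$ of three types, and assign a *defect* $\delta_\Gamma$ to each group:

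- an entry $\tau$ and an exit $\tau'$, with $\delta_\Gamma=|f_\tau(0)|+|f_\tau(\ell_\tau)-f_{\tau'}(\ell_{\tau'})|$;
- a single entry $\tau$, with $\delta_\Gamma=|f_\tau(0)|$;
- a single exit $\tau'$, with $\delta_\Gamma=|f_{\tau'}(\ell_{\tau'})|$.

Pair the two ends of every short gap. Removing the long gaps from $\mathbb R$ leaves compact intervals, which we call *clusters*. Each cluster begins with an entry and ends with an exit, both of radius $L/4$. Let $J=\lceil\sqrt\ell\,\rceil$. Pair the two ends of a cluster if its length is at most $JL$, and leave them single otherwise. We claim that

$$\sum_\Gamma\delta_\Gamma^2\le C\sqrt\ell\,\mathcal E.\tag{15}$$

At an entry, $U$ vanishes on $I_{\tau+1/2}$, so Lemma 3.1(b) and (c) give $f_\tau(0)^2\le C\mathcal E(B(\tau,1))$. For the two ends of a short gap $G$, Lemma 3.1(b) gives $|f_\tau(\ell_\tau)-f_{\tau'}(\ell_{\tau'})|^2\le C\mathcal E(B(\tau,2b_G))$. These terms sum to at most $C\mathcal E$.

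Now let $K$ be a cluster, and let $K^*$ be its $8L$-neighbourhood in $\mathbb H$. The sets $K^*$ have bounded overlap, because the clusters are disjoint and longer than $L$. Let $t,t'\in K$ with $|t-t'|\le JL$. Join them by at most $J$ steps, all of length $L$ except possibly a shorter last one. Lemma 3.1(b) and the Cauchy-Schwarz inequality give

$$|m(t,L/4)-m(t',L/4)|^2\le CJ\,\mathcal E(K^*).\tag{16}$$

This handles the clusters whose ends are paired.

Suppose $|K|>JL$, and let $\tau'$ be its exit. The points $t_i=\tau'-iL$, $1\le i\le J$, lie in $K$, and hence within $2L$ of $Z$. Summing (13) over them shows that one of them satisfies $m(t_i,L/4)^2\le C(\ell/J)\mathcal E(K^*)$. By (16), $f_{\tau'}(\ell_{\tau'})^2\le C(J+\ell/J)\mathcal E(K^*)$. This proves (15).

(iv) *Conclusion.* A function $f$ on an interval of length at most $2\ell$ that vanishes at one end satisfies $\|f\|_2\le\frac{4\ell}\pi\|f'\|_2$. For a pair, apply this to $f_\tau$ followed by $f_{\tau'}$ in reverse, after subtracting constants that make the concatenation continuous and zero at its start. For a single endpoint, subtract the value that appears in its defect. In every case,

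$$\Big(\sum_{\tau\in\Gamma}\|f_\tau\|_2^2\Big)^{1/2}\le\frac{4\ell}\pi\Big(\sum_{\tau\in\Gamma}\|f_\tau'\|_2^2\Big)^{1/2}+\sqrt{2\ell}\,\delta_\Gamma.$$

Minkowski's inequality, (15) and the second part of (14) give

$$\Big(\sum_\tau\|f_\tau\|_2^2\Big)^{1/2}\le\big(4\pi^{-3/2}\ell+C\ell^{3/4}\big)\mathcal E^{1/2}.$$

The first part of (14) completes the proof. $\square$

**Proposition 3.2** *For each $p>1$ there is $C_p\ge1$ with the following property. Let $M$ be as in (4), and suppose that*

$$\|E\|\Big(\frac4{\pi^2}\,\ell(\Lambda)+C_p\,\ell(\Lambda)^{3/4}\Big)<1.\tag{17}$$

*Then the Newton method converges to the solution of (1), for every $q$ and every admissible $x^0$.*

**Proof.** We first show that every $\lambda$-orbit with $1/\Lambda\le\lambda\le\Lambda$ satisfies

$$[u]_N\le\Big(\frac4{\pi^2}\,\ell(\Lambda)+C_p\,\ell(\Lambda)^{3/4}\Big)[w]_N+O(1),\tag{18}$$

where $O(1)$ is uniform in $N$. Since $[u]_N\le[u-w]_N+[w]_N$, we may pass to the mirror and assume $\lambda\ge1$.

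Let $L=L(\lambda)$ and $\ell=\ell(\lambda)\le\ell(\Lambda)$. Put $Z=\{k\le N\mid w_k\le0\}$ and $A=Z+\{0,\dots,L\}$. Define $\varrho$ by

$$u=\min\{w,0\}+1_Aw_++\varrho.$$

Let $U$ extend $w$, and let $\mathcal E$ be its energy. The first term has seminorm at most $[w]_N$, by Lemma 3.1(e). The second is extended by $\chi U_+$, and $U_+$ vanishes on $I_k$ for $k\in Z$. So the product rule and Lemma 3.2 give

$$[1_Aw_+]_N\le\Big(1+\frac4{\pi^2}\ell+C\ell^{3/4}\Big)\mathcal E^{1/2}.$$

It remains to bound $\varrho$. On an initial run it decays geometrically by (11), which contributes $O(1)$ to $\|\varrho\|$. If $k$ is the $j$-th index of any other run, then (11), (12) and Lemma 2.1(b), (c) give

$$|\varrho_k|\le\big(\beta^{j-2}+\beta^{|j-L|-1}\big)\,|w_k-w_{k-j}|.$$

Indices with the same position $j$ are at least $j$ apart, so their half-discs $B(k,2j)$ have bounded overlap. By Lemma 3.1(d),

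$$\|\varrho\|^2\le C_p\sum_{j\ge1}\big(\beta^{2j}+\beta^{2|j-L|}\big)(1+\ln j)\,\mathcal E+O(1)\le C_p\,\ell\,\mathcal E+O(1).$$

Using $[\varrho]_N\le C\|\varrho\|$ and taking the infimum over $U$, we obtain (18).

We now return to the system (9), and write $w_i=(w_i^k)_{k\le N}$ and $u_i=(u_i^k)_{k\le N}$. The form $[\cdot]_N^2$ is a sum of squares of linear functionals that vanish on constants. Applying each functional to $w^k=\bar q-Eu^k$ gives

$$\sum_i[w_i]_N^2\le\|E\|^2\sum_i[u_i]_N^2.$$

By (17), (18) and Minkowski's inequality, $\sum_i[w_i]_N^2$ is bounded in $N$. Lemma 3.1(e) then gives $\sum_k\|w^{k+1}-w^k\|^2<\infty$, and Lemma 2.2 applies. $\square$

## 4 Attracting cycles

We now show that the constant $4/\pi^2$ in (17) is best possible. We first construct a periodic scalar orbit, and then find a matrix that realizes it. For a sequence $f$ of period $2L$, write

$$\hat f(\nu)=\frac1{2L}\sum_{k=1}^{2L}f_k\,e^{-\mathrm i\pi\nu k/L}.$$

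**Lemma 4.1** *Fix $p>1$ and $c>\pi^2/4$. For all sufficiently large $\Lambda$, with $L=L(\Lambda)$ and $\ell=\ell(\Lambda)$, there is a $\Lambda$-orbit of period $2L$ such that*

**(a)** *$w_k>0$ for $1\le k<2L$, $w_{2L}<0$, and $0<d_k<\infty$ for all $k$;*

**(b)** *$d_1$ is an asymptotically stable fixed point of $g\circ h^{2L-1}$;*

**(c)** *$|\hat w(\nu)|\le(c/\ell)\,|\hat u(\nu)|$ for all $\nu\not\equiv0\pmod{2L}$.*

**Proof.** (i) *The weights.* The map $g\circ h^{2L-1}$ is increasing and analytic on $(0,\infty)$, with values in $[g(2),\frac12]$. It therefore has finitely many fixed points, and at one of them its graph crosses the diagonal from above. Let $d_1$ be this point. Then (b) holds.

Put $d_k=h^{k-1}(d_1)$ for $1\le k\le2L$ and extend periodically. Any sequence $w$ with the signs in (a) makes $(w_k,d_k)$ an orbit. Since $\rho_{k-1}\le d_k\le\rho_k$ for $1\le k\le 2L$, Lemma 2.1(c) gives $\sum_{k=1}^{2L}|\theta_k-1_{\{k\le L\}}|\le C_p$. Summing a geometric series, we obtain for $|\nu|\le L$

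$$\operatorname{Im}\hat\theta(\nu)=\begin{cases}-\dfrac1{\pi\nu}+O(1/L)&\text{if }\nu\text{ is odd},\\[2mm] O(1/L)&\text{if }\nu\text{ is even}.\end{cases}\tag{19}$$

(ii) *The sequence $w$.* Choose $\delta\in(0,\frac1{10})$ with $(1-7\delta)c>\pi^2/4$. From now on, implied constants may depend on $p$ and $\delta$. Let $\zeta$ vanish on $(-\infty,\delta]$, equal $1$ on $[2\delta,\infty)$, and be affine in between. For $s\ge0$, put

$$\gamma_1(s)=\zeta(1-s)\cos\frac{\pi s}4,\qquad\gamma_0(s)=\zeta(s)\,\zeta(1-s)\sin\frac{\pi s}4.$$

For $j\ge1$, let $c_j=\gamma_1(\ln j/\ell)/j$ if $j$ is odd, and $c_j=\gamma_0(\ln j/\ell)/j$ if $j$ is even. Then $c_j\ge0$ and $c_1=1$. Also $c_j=0$ for $j\ge(eL)^{1-\delta}$, and $(eL)^{1-\delta}\le L/2$ when $\Lambda$ is large. Define

$$w_k=\sum_{j\ge1}c_j\Big(1-\cos\frac{\pi jk}L\Big).$$

Then $w_k>0$ for $1\le k<2L$, and $w_{2L}=0$. Its Fourier coefficients are $\hat w(\pm j)=-c_j/2$ and $\hat w(0)=\sum_jc_j=O(\ell)$.

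(iii) *The coefficients of $u$.* Let $\nu\ge1$ with $c_\nu>0$, and put $s=\ln\nu/\ell$. Since $u=\theta w$, the sequence $\hat u$ is the convolution of $\hat\theta$ and $\hat w$. By (19),

$$-\pi\nu\operatorname{Im}\hat u(\nu)=1_{\{\nu\text{ odd}\}}\sum_jc_j-\sum_{j-\nu\text{ odd}}c_j\,\frac{\nu^2}{\nu^2-j^2}+O(\ell\nu/L).$$

The error term is $O(1)$, because $\nu<(eL)^{1-\delta}$.

Replacing $\nu^2/(\nu^2-j^2)$ by $1_{\{j<\nu\}}$ changes the right side by $O(1)$. To see this, note that $0\le jc_j\le1$ and

$$\frac1j\Big(\frac{\nu^2}{\nu^2-j^2}-1_{\{j<\nu\}}\Big)=\begin{cases}O(1/\nu)&\text{if }j\le\nu/2,\\[1mm] \dfrac1{2(\nu-j)}+O(1/\nu)&\text{if }0<|j-\nu|<\nu/2,\\[2mm] O(\nu^2/j^3)&\text{if }j\ge3\nu/2.\end{cases}$$

The $O$-terms sum to $O(1)$. In the singular term, pair $j=\nu-r$ with $j=\nu+r$. These indices have the same parity, so their values of $jc_j$ differ by $O(r/\nu)$. The pairs therefore also sum to $O(1)$.

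Comparing the remaining sums with integrals gives

$$\pi\nu\,|\hat u(\nu)|\ge\frac\ell2\,S-O(1),\qquad S:=\begin{cases}\int_0^1\gamma_1+\int_s^1\gamma_0&\text{if }\nu\text{ is odd},\\[1mm] \int_0^s\gamma_1&\text{if }\nu\text{ is even}.\end{cases}$$

Suppose $\nu$ is odd. Without the cutoff $\zeta$ we would have $S=\frac4\pi\cos\frac{\pi s}4$, because $\sin\frac\pi4=\cos\frac\pi4$. This value is at least $0.9$, and the cutoff removes at most $6\delta$.

Suppose $\nu$ is even. Then $\delta\le s\le1-\delta$. We have $S=\frac4\pi\sin\frac{\pi s}4$ for $s\le1-2\delta$. For larger $s$ this value is at least $0.7$, and the cutoff removes at most $\delta$.

In both cases $S\ge(1-7\delta)\frac4\pi\,\nu c_\nu$, and $S$ is bounded below by a positive constant depending only on $\delta$. Hence, uniformly in $\nu$ and for large $\Lambda$,

$$\frac{|\hat w(\nu)|}{|\hat u(\nu)|}\le\frac{\pi\nu c_\nu}{\ell S-O(1)}\le\frac{\pi^2+o(1)}{4(1-7\delta)\ell}<\frac c\ell.$$

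Negative frequencies follow by conjugation, and $\hat w$ vanishes at all other nonzero frequencies.

Finally, subtract a sufficiently small positive constant from $w$. This gives (a). It leaves $\hat w(\nu)$ unchanged for $\nu\not\equiv0$ and preserves the finitely many strict inequalities above, so (c) holds. $\square$

We call a Newton cycle *attracting* if all points near it are admissible and the iterates from these points approach the cycle.

**Proposition 4.1** *Fix $p>1$ and $c>\pi^2/4$. For all sufficiently large $\Lambda$, there is an LCP of the form (4), with $\|E\|\le c/\ell(\Lambda)$, on which the Newton method has an attracting cycle of period $2L(\Lambda)$ that contains no solution. The cycle is the same for all five functions and all $\alpha>0$. One may require either of the following.*

**(a)** *$D=\Lambda I$.*

**(b)** *$M$ is symmetric.*

**Proof.** (a) Take the orbit of Lemma 4.1 and let $n=2L$. Let $E$ be the circulant matrix whose Fourier multiplier is $-\hat w(\nu)/\hat u(\nu)$ when $\nu\not\equiv0$ and $\hat w(\nu)\ne0$, and is zero otherwise. This matrix is real, and $\|E\|\le c/\ell<1$ for large $\Lambda$.

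Put $\bar q=\hat w(0)(1,\dots,1)^T$ and $q=D^{1/2}\bar q$. By construction, $w=\bar q-Eu$. Since $E$ commutes with cyclic shifts, the sequences

$$w_i^k=w_{k+i},\qquad u_i^k=u_{k+i},\qquad d_i^k=d_{k+i}$$

satisfy (9)-(10). By Prop. 2.1 they give a Newton cycle. By Lemma 4.1(a), its period is exactly $2L$, and $x_i^kF_i(x^k)<0$ for all $i$ and $k$. So the cycle contains no solution, and all nearby points are admissible.

A nearby starting point produces nearby weights. The vector $w^k$ depends continuously on the weights, so it has the same signs as on the cycle as long as the weights stay close. While this holds, each weight is updated by the same periodic sequence of maps as on the cycle. By Lemma 4.1(b), weights that start close enough stay close and approach their periodic values. Hence the cycle is attracting.

(b) Apply (a) with some $c'\in(\pi^2/4,c)$, and append the mirror of every coordinate. That is, put

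$$\tilde D=\operatorname{diag}(\Lambda I,\Lambda^{-1}I),\qquad\tilde w^k=(w^k,-w^k),\qquad\tilde u^k=(u^k,u^k-w^k),$$

with weights $d_i^k$ and $1/d_i^k$. Let $H=E(2I+E)^{-1}$, and define

$$R=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix},\qquad\tilde E=R\begin{pmatrix}2H^TH&2H^T\\2H&0\end{pmatrix}R.$$

The matrix $\tilde E$ is symmetric, and for large $\Lambda$,

$$\|\tilde E\|\le2\|H\|+2\|H\|^2\le\|E\|+O(\|E\|^2)\le c/\ell.$$

Direct multiplication gives $\tilde E(z,z+Ez)=(Ez,-Ez)$ for all $z\in\mathbb R^n$. Since $\tilde u^k=(u^k,u^k+Eu^k)-(0,\bar q)$, we get

$$\tilde w^k+\tilde E\tilde u^k=(\bar q,-\bar q)-\tilde E(0,\bar q).$$

The right side does not depend on $k$. Taking it as the new $\bar q$, we obtain a periodic solution of (9)-(10) for the symmetric matrix $\tilde D^{1/2}(I+\tilde E)\tilde D^{1/2}$. It is attracting by the argument in (a). $\square$

**Proposition 4.2** *For each fixed $p>1$, each $\alpha>0$ and each $\phi\in\{\phi_p,\phi_1,\phi_2,\phi_3,\phi_4\}$,*

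$$\varepsilon_\phi(\Lambda)=\frac{\pi^2/4+o(1)}{\ln\ln\ln\Lambda}\qquad\text{as }\Lambda\to\infty.$$

*The same holds if the definition of $\varepsilon_\phi(\Lambda)$ is restricted to symmetric matrices.*

**Proof.** Prop. 3.2 gives $\liminf\varepsilon_\phi(\Lambda)\ell(\Lambda)\ge\pi^2/4$. Prop. 4.1(b) gives $\limsup\varepsilon_\phi(\Lambda)\ell(\Lambda)\le\pi^2/4$. Both statements hold with or without the restriction to symmetric matrices. Now apply Lemma 2.1(b). $\square$

## 5 Final Remarks

We have determined, with the sharp asymptotic constant, how much coupling the undamped Newton method tolerates. The leading term depends neither on $p$ nor on the penalty. Since $\ln\ln\ln\Lambda$ grows so slowly, cycles with small $\|E\|$ require extremely badly scaled data. Their role is to show that the bound of Prop. 3.2 is asymptotically best possible.

The results also separate the effects of symmetry and scaling. By Prop. 4.1(a), cycles occur for positive definite matrices whose condition number is arbitrarily close to one. For $p\ge2$, Prop. 3.1(b) shows that such matrices cannot be symmetric, and that symmetric examples with small $\|E\|$ need entries of $D$ on both sides of one. For $p\ge2$ one can also rescale the problem to $D=I$ before applying $\phi$, after which $\|E\|\le4/9$ suffices by Prop. 3.1(a).

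The function $\phi_2$ has extra zeros, for example $(-t,-t)$ with $t=(2+2^{1/p})/\alpha$, so it is not an NCP-function on the whole plane. This does not affect our results, since these zeros lie outside $N_-$.

Two questions remain open. We have not determined the best constants in Prop. 3.1. Also, our convergence results do not cover the penalized functions when some $x_i^0F_i(x^0)>0$, since the penalty then enters the Newton equation.
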